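# Differentially Private Modal Clustering: Releasing the Gradient Flow at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal clustering assigns each point to the density mode at which its gradient ascent path ends. The price of differential privacy is known for the modes, but not for the clusters. We determine it, up to logarithmic factors, for $\beta$-Hölder Morse–Smale densities with well-conditioned saddles, for all $\beta>2$ and $d\ge2$. Our algorithm, DP-Flow, releases one density whose ascent paths track the true paths from all starting points at once. It correlates its noise along the flow lines of a private pilot estimate. Privacy then contributes $(n\varepsilon)^{-(\beta-1)/(\beta+d-1)}$ to the misclassified volume, and we prove a matching lower bound. Clusters are therefore polynomially cheaper than their own modes. Adapting the noise to the data is necessary. Among all mechanisms that add data-independent noise to a linear summary, the optimal exponent has $d-\frac12$ in place of $d-1$. We also determine the rates under local privacy, where the same half dimension separates interactive from non-interactive protocols.

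## 1 Introduction

The clusters of a density $p$, in the sense of Fukunaga and Hostetler (1975), are the basins of attraction of its modes under the flow $\dot x=\nabla p(x)$. They are the population target of mean shift, and their definition imposes neither a shape nor a number of groups (Chacón, 2015).

Bhattacharjee and Auddy (2026) showed that under $(\varepsilon,\delta)$-differential privacy the modes can be located with error
$$n^{-\frac{\beta-1}{2\beta+d}}+(n\varepsilon)^{-\frac{\beta-1}{\beta+d}}$$
up to logarithms, and that this is optimal. Their clustering procedure sends each point to the nearest released mode and is studied empirically. It can recover the basins only when they are the Voronoi cells of the modes. We ask how accurately the basins themselves can be released.

One could privatize the density and then cluster it. We show that this loses a power of $n$. A mode is moved by a perturbation on a ball of radius $h$, whereas a cluster boundary is moved by a perturbation on a tube of width $h$ around a flow line. Independent noise in the $1/h$ cells of a tube adds up to $h^{-1/2}$ times the noise in one cell. A mechanism that knows the direction of the flow can make these contributions nearly cancel. DP-Flow does so in three stages.

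1. **Initialization.** A private gradient estimate supplies a pilot flow.
2. **Correlated noise.** The integrals of $\nabla p$ along all pilot paths are released together. The noise covariance is built from the square root of differentiation along the pilot flow.
3. **Refitting.** A smooth density matching the released integrals becomes the new pilot. The last two stages are run $\lceil1/(\beta-2)\rceil$ times.

We obtain the following minimax misclassification rates, up to logarithmic factors.

| Privacy model | Minimax rate |
|---|---|
| Central, all mechanisms | $n^{-\frac{\beta-1}{2\beta+d-1}}+(n\varepsilon)^{-\frac{\beta-1}{\beta+d-1}}$ |
| Central, data-independent additive noise | $n^{-\frac{\beta-1}{2\beta+d-1}}+(n\varepsilon)^{-\frac{\beta-1}{\beta+d-1/2}}$ |
| Local, sequentially interactive | $(n\varepsilon^2)^{-\frac{\beta-1}{2\beta+2d-2}}$ |
| Local, non-interactive | $(n\varepsilon^2)^{-\frac{\beta-1}{2\beta+2d-1}}$ |

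The table assumes an explicit eigenvalue condition at the saddles between clusters. Without it a further term appears, which we bound from both sides. Our guarantee for the flow itself assumes only smoothness.

**Related work.** Private density estimates based on additive noise go back to Wasserman and Zhou (2010) and Hall et al. (2013). Gao et al. (2026) treat private score estimation. The idea of correlating noise across ascent paths is taken from Bhattacharjee and Auddy (2026), whose covariance is isotropic. Our release is a factorization mechanism in the sense of Edmonds et al. (2020). It is a continuous relative of private prefix sums (Dwork et al., 2010; Chan et al., 2011), and particularly of their square-root factorization (Fichtenberger et al., 2023). Interaction is known to help under local privacy in other problems (Kasiviswanathan et al., 2011; Acharya et al., 2022; Butucea et al., 2023). We know of no earlier minimax result for private estimation of basins.

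Without privacy, Chen et al. (2017) and Zhang and Chen (2026) bound clustering errors through the supremum norm of the gradient error, under a repulsion condition along the boundaries. See also Azizyan et al. (2015) and, for $d=1$, Casa et al. (2020). That sampling noise averages out along one integral curve over a finite time is due to Koltchinskii et al. (2007); Arias-Castro and Qiao (2026) treat gradient lines of densities. This averaging explains the sampling term in the table. Our focus is the privacy term.

**Organization.** Section 2 fixes the setting, Section 3 presents the algorithm, Section 4 states the results, and Section 5 discusses their limits. Appendix A contains the proofs.

## 2 Background

### 2.1 Clusters as Statistical Objects

Fix $d\ge2$, $\beta>2$ and $L\ge1$. Let $\|p\|_\beta$ be the maximum of the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the $(\beta+1-\lceil\beta\rceil)$-Hölder seminorm of the highest one. We use Euclidean operator norms. Let $\mathcal H$ be the set of densities on $\mathbb R^d$ with $\|p\|_\beta\le L$. The data $X_1,\dots,X_n$ are i.i.d. from some $p\in\mathcal H$, and $\mathcal Q$ is a public box.

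Write $\phi^p_t$ for the flow of $\nabla p$. Over time $t$, the speed $|\nabla p|$ along a path changes by a factor of at most $e^{L|t|}$. The clustering $\mathcal C_p$ has one class for the basin of each nondegenerate mode, and one class for all remaining points. Define
$$\Delta_{p,q}(x)=\sup_{0\le t\le1}|\phi^p_tx-\phi^q_tx|,\qquad E_p(x;g)=\sup_{0\le t\le1}\Big|\int_0^t\nabla g(\phi^p_ux)\,du\Big|.$$
Subtracting the integral equations of the two flows and using Grönwall's inequality gives, for $p,q\in\mathcal H$,
$$e^{-L}\Delta_{p,q}(x)\le E_p(x;q-p)\le(1+L)\Delta_{p,q}(x).\tag{1}$$

### 2.2 Kernel Estimation Along a Flow

Let $\eta$ be a $C^\infty$ kernel of order $\lceil\beta\rceil$ supported in the unit ball. Put $\eta_h=h^{-d}\eta(\cdot/h)$ and $K_h=\eta_h*\eta_h$. Then $\|\nabla K_h*p-\nabla p\|_\infty\le Ch^{\beta-1}$ on $\mathcal H$. For a pilot $q$, a time $t\in[0,1]$ and a coordinate $i$, consider the query
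$$F^{q,h}_{x,t,i}(y)=\int_0^t\partial_iK_h(\phi^q_ux-y)\,du.\tag{2}$$
Its mean under $p$ is within $Ch^{\beta-1}$ of $\int_0^t\partial_ip(\phi^q_ux)\,du$.

### 2.3 Differential Privacy

A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr(M(\mathcal X)\in E)\le e^\varepsilon\Pr(M(\mathcal X')\in E)+\delta$ for all events $E$ and all datasets $\mathcal X,\mathcal X'$ that differ in one record. We consider four models. Each allows arbitrary post-processing, and all message spaces are standard Borel.

- **Central.** Any $(\varepsilon,\delta)$-DP mechanism.
- **Additive.** An $(\varepsilon,\delta)$-DP release $\sum_ib_i(X_i)+Z$ in $\mathbb R^{\mathbb N}$. The maps $b_i$ are fixed in advance, and $Z$ is independent of the data with an arbitrary law. Examples are noisy histograms, noisy series coefficients, and kernel estimates plus a Gaussian process.
- **Interactive local.** Each user in turn sends one message through an $(\varepsilon,0)$-DP channel, which may depend on earlier messages.
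- **Non-interactive local.** The same, with all channels fixed in advance.

Two parameters describe the four models:

| | Central | Additive | Interactive local | Non-interactive local |
|---|---|---|---|---|
| $\sigma$ | $1/(n\varepsilon)$ | $1/(n\varepsilon)$ | $1/(\sqrt n\,\varepsilon)$ | $1/(\sqrt n\,\varepsilon)$ |
| $\theta$ | $1$ | $1/2$ | $1$ | $1/2$ |

Throughout, $n$ is sufficiently large, $0<\varepsilon\le1$, $n^{-C_0}\le\delta\le1/n$ and $\sigma\le n^{-c_0}$, for fixed $c_0,C_0>0$. Constants $c,C$ do not depend on $n,\varepsilon,\delta$ or the unknown density. The symbol $\Lambda$ denotes a factor $C(\log n)^C$ that may change between occurrences.

## 3 Differentially Private Flow Release Algorithm

Faster paths average over more data, so the bandwidth depends on the speed $s$. Put
$$h_0=n^{-\frac1{2\beta+d}}\vee\sigma^{\frac1{\beta+d}},\qquad h(s)=(ns)^{-\frac1{2\beta+d-1}}\vee(\sigma s^{-\theta})^{\frac1{\beta+d-\theta}}\quad(s\ge h_0).$$
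Then $h(h_0)=h_0$, and we set $h(s)=h_0$ for $s<h_0$. Write $h_1=h(1)$ and $\kappa_*=(\beta-1)/(\beta+d-1)<1$. Directly from the definition,
$$h(s)\text{ is nonincreasing and }s^{\kappa_*}h(s)^{\beta-1}\text{ is nondecreasing.}\tag{3}$$
In each model, the rate in Section 1 is of order $h_1^{\beta-1}$.

Let $\mathcal Z$ and $\mathcal Z^+$ be $1/n$-nets, of size $O(n^d)$, of $\mathcal Q$ and of its $(L+1)$-neighborhood. Let $\mathcal S=\{h_0,2h_0,4h_0,\dots\}\cap(0,L]$. For $s\in\mathcal S$, put
$$\mathcal Z_s(q)=\{x\in\mathcal Z:\ s\le|\nabla q(x)|\vee h_0<2s\}.$$

> **Algorithm 1: DP-Flow**
>
> 1. Set $J=\lceil1/(\beta-2)\rceil$. Form $1+J|\mathcal S|$ disjoint batches of equal size $m\asymp n/\log n$.
> 2. Run Algorithm 2 on the first batch with the isotropic features at bandwidth $h_0$. Obtain answers $\hat F$ to the queries $\partial_iK_{h_0}(x-\cdot)$ for $x\in\mathcal Z^+$ and $i\le d$. Choose $\hat p_0\in\mathcal H$ with $|\partial_i\hat p_0(x)-\hat F|\le h_0^{\beta-1}\log^5n$ for all of them.
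> 3. For $j=1,\dots,J$, with $q=\hat p_{j-1}$:
>    - For each $s\in\mathcal S$, run Algorithm 2 on a new batch at bandwidth $h(s)$. Use the flow features if $\theta=1$ and the isotropic features if $\theta=1/2$. Obtain answers $\hat F$ to the queries (2) for $x\in\mathcal Z_s(q)$, $t\in\{1/n,\dots,1\}$ and $i\le d$.
>    - Choose $\hat p_j\in\mathcal H$ that satisfies the constraints of step 2 and, for all these queries, $\big|\int_0^t\partial_i\hat p_j(\phi^q_ux)\,du-\hat F\big|\le h(s)^{\beta-1}\log^5n$.
> 4. Return $\hat p=\hat p_J$ and its clustering $\mathcal C_{\hat p}$.

> **Algorithm 2: Release of linear queries**
>
> The input is a batch $X_1,\dots,X_m$ and a feature map $b$ into the unit ball of a separable Hilbert space, identified with $\ell^2$. Queries have the form $F(y)=\langle a,b(y)\rangle$. Let $Z,Z_1,Z_2,\dots$ be independent standard Gaussian sequences.
>
> - *Central and additive models.* Publish $Y=m^{-1}\sum_ib(X_i)+2\sqrt{2\log(2/\delta)}\,Z/(m\varepsilon)$. The answer is $\hat F=\langle a,Y\rangle$.
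> - *Local models.* User $i$ publishes $Z_i$ and $Y_i$. Here $Y_i$ is $\langle Z_i,b(X_i)\rangle$ clipped to $[-\log n,\log n]$, plus Laplace noise of scale $2\log n/\varepsilon$. The answer is $\hat F=m^{-1}\sum_iY_i\langle Z_i,a\rangle$.

The pairings with Gaussian sequences are almost surely convergent series.

**Isotropic features.** Let $B_y=\eta_h(\cdot-y)\in L^2(\mathbb R^d)$. The isotropic map is $b(y)=B_y/\|B_y\|_2$. It does not involve the pilot.

**Flow features.** The operators
$$V_tf=(\det D\phi^q_t)^{1/2}\,f\circ\phi^q_t$$
form a strongly continuous unitary group on $L^2(\mathbb R^d)$. By Stone's theorem, $V_t=e^{\mathrm itG}$ with $G$ self-adjoint. Put $W=(1+G^2)^{1/4}$. Let $\mathcal Y$ be the set of points within $2h$ of $\{\phi^q_tx:x\in\mathcal Z_s(q),\,0\le t\le1\}$. The flow feature map is
$$b(y)\propto\mathbf 1_{\mathcal Y}(y)\,W^{-1}B_y,$$
scaled so that its largest norm is one, unless it vanishes identically. We regard complex $L^2$ as a real Hilbert space.

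**Refitting.** Each fit imposes finitely many linear inequalities on the convex set $\mathcal H$. For measurability, take the first feasible element of a fixed countable $C^1_{\rm loc}$-dense subset of $\mathcal H$. If there is none, take a fixed default.

### 3.1 Example: Clusters of a Bivariate Gaussian Mixture

Bhattacharjee and Auddy (2026) use the equal mixture of standard Gaussians centered at $(\pm3,\pm3)$. It has the form $f(x_1)f(x_2)$ with $(\log f)''(t)=-1+9/\cosh^2(3t)$. There are four modes, four saddles and one minimum. The unstable branches of each saddle end at two different modes, and its eigenvalue ratio exceeds $8$. The rates of Section 1 therefore hold near this density.

For $\beta=3$, the central privacy term is $(n\varepsilon)^{-2/5}$ for the modes. For the clusters it is $(n\varepsilon)^{-4/9}$ with additive noise and $(n\varepsilon)^{-1/2}$ with flow features.

## 4 Privacy Guarantees and Clustering Error Bounds

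### 4.1 Privacy and Sensitivity

The noise in an answer is proportional to $\|a\|$. The gain from the flow features is the improvement from $\tau^{1/2}$ to $\tau$ in the next lemma.

**Lemma 1 (Sensitivity of path integrals).** *Let $q\in\mathcal H$, $s\in\mathcal S$, $h=h(s)$ and $\tau=h/s\le1$. Every query (2) with $x\in\mathcal Z_s(q)$ satisfies $\|F\|_\infty\le Ch^{-d-1}\tau$ and $\|F\|_2^2\le Ch^{-d-2}\tau$. It can be written as $F=\langle a,b(\cdot)\rangle$, where*
$$\|a\|\le\begin{cases}Ch^{-d-1}\tau^{1/2}&\text{for the isotropic features,}\\ Ch^{-d-1}\tau\log(e/\tau)&\text{for the flow features.}\end{cases}$$

**Theorem 4.1 (Privacy).** *Each version of DP-Flow belongs to the corresponding model of Section 2.3. Its privacy guarantee holds for all datasets.*

### 4.2 Error Bounds for Flows and Clusters

**Theorem 4.2 (Release of the whole flow).** *In each model and for every $p\in\mathcal H$, with probability at least $1-n^{-2}$, the following hold for all $x\in\mathcal Q$:*
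$$|\nabla(\hat p-p)(x)|\le\Lambda h_0^{\beta-1},\qquad\|\nabla^2(\hat p-p)(x)\|\le\Lambda h_0^{\beta-2},\qquad\Delta_{p,\hat p}(x)\le\Lambda\,h(|\nabla p(x)|)^{\beta-1}.$$

At critical points the last bound is the mode rate $h_0^{\beta-1}$. Wherever the speed is of order one, it improves to $h_1^{\beta-1}$.

Clusters depend on the flow over infinite time. We study them near a structurally stable density.

**Assumption 1 (Morse–Smale reference density).** The density $p_0$ is $C^\infty$ and $\|p_0\|_\beta<L$. The set $\Omega=\{p_0\ge\lambda_0\}$ lies in $\mathcal Q$, where $\lambda_0>0$ is a regular value. The critical points in $\Omega$ are nondegenerate, and their stable and unstable manifolds meet transversally. At least one of them is a *pass*: a critical point with exactly one positive Hessian eigenvalue, whose two unstable branches end at different modes.

At a pass, let $\alpha^u$ be the positive eigenvalue. Let $\alpha^s_{\min}$ and $\alpha^s_{\max}$ be the smallest and largest absolute values of the negative ones. Put
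$$\kappa_-=\min_{\text{passes}}\alpha^u/\alpha^s_{\max},\qquad\kappa_+=\min_{\text{passes}}\alpha^u/\alpha^s_{\min}.$$
The parameter space and the loss are
$$\mathcal P_\rho=\Big\{p\in\mathcal H:\sup_\Omega\big(|\nabla(p-p_0)|+\|\nabla^2(p-p_0)\|\big)\le\rho\Big\},$$
$$\ell(\mathcal C,\mathcal C')=\inf_\pi\operatorname{Leb}\{x\in\Omega:\pi(\mathcal C(x))\ne\mathcal C'(x)\},$$
where $\pi$ ranges over relabelings. From here on, constants may depend on $p_0$, $\Omega$, $\rho$ and the exponent $\kappa$ below. The algorithm uses none of these, nor the number of modes.

**Proposition 4.3 (Stability of basins).** *Under Assumption 1, let $0\le\kappa<1\wedge\kappa_-$. For all sufficiently small $\rho$ and all $p,q\in\mathcal P_{2\rho}$,*
$$\ell(\mathcal C_p,\mathcal C_q)\le C\sup_{x\in\Omega}\big(|\nabla p(x)|\vee|\nabla q(x)|\big)^\kappa\,\Delta_{p,q}(x).$$

**Theorem 4.4 (Clustering error).** *Under Assumption 1, let $0\le\kappa<\kappa_-$. In each model and for all sufficiently small fixed $\rho$,*
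$$\sup_{p\in\mathcal P_\rho}\mathbb E_p\,\ell(\mathcal C_{\hat p},\mathcal C_p)\le\Lambda\big(h_1^{\beta-1}+h_0^{\beta-1+\kappa}\big).$$

### 4.3 Minimax Lower Bound

Let $\mathfrak R_n=\inf_{\hat{\mathcal C}}\sup_{p\in\mathcal P_\rho}\mathbb E_p\,\ell(\hat{\mathcal C},\mathcal C_p)$, where the infimum is over all procedures in the given model.

**Theorem 4.5.** *Under Assumption 1, in each model, for all sufficiently small fixed $\rho$ and every $\kappa>\kappa_+$,*
$$\mathfrak R_n\ge c\big(h_1^{\beta-1}+h_0^{\beta-1+\kappa}\big).$$

By (3), $h_0^{\beta-1+\kappa_*}\le h_1^{\beta-1}$. Taking $\kappa=\kappa_*$ in Theorem 4.4 gives the main result.

**Corollary 4.6 (Minimax rates).** *Suppose that Assumption 1 holds and $\kappa_->(\beta-1)/(\beta+d-1)$. In each model and for all sufficiently small fixed $\rho$,*
$$c\,h_1^{\beta-1}\le\mathfrak R_n\le\Lambda h_1^{\beta-1},\qquad h_1^{\beta-1}\asymp n^{-\frac{\beta-1}{2\beta+d-1}}+\sigma^{\frac{\beta-1}{\beta+d-\theta}}.$$

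The second term in Theorem 4.5 shows that some condition on the passes is necessary. When $d=2$ we have $\kappa_-=\kappa_+$, so the upper and lower exponents agree as $\rho\to0$ even for ill-conditioned passes.

## 5 Discussion

A single additive release is optimal, up to logarithms, for the modes. For the clusters it loses half a dimension, whatever features, noise law and post-processing are used. When $\beta\ge3$, one further round removes the loss. Under the conditions of Corollary 4.6 and up to logarithms, central privacy is free exactly when $\varepsilon\gtrsim n^{-\beta/(2\beta+d-1)}$. Additive mechanisms need $\varepsilon\gtrsim n^{-(\beta-1/2)/(2\beta+d-1)}$.

The results are information-theoretic. They take $d$ as fixed and $\beta,L$ as known, and we do not claim a practical implementation. The logarithmic factors are not optimized, and our central upper bound uses $\delta>0$. For $d\ge3$, the gap between $\kappa_-$ and $\kappa_+$ remains for ill-conditioned passes. We also do not know whether the number of rounds must grow as $\beta\downarrow2$.

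## Appendix A: Proofs

We prove the theorems in order. The lemmas are proved in Section A.5.

### A.1 Privacy results

*Proof of Theorem 4.1.* In the central release, changing one record moves the mean of $Y$ by at most $2/m$ in $\ell^2$. By the Cameron–Martin formula, the privacy loss is $N(u^2/2,u^2)$ with $u\le\varepsilon/\sqrt{2\log(2/\delta)}$. It exceeds $\varepsilon$ with probability at most $\exp(-\varepsilon^2/(2u^2)+\varepsilon/2)\le\delta$.

In the local release, $Z_i$ is independent of the record. Given $Z_i$, the message $Y_i$ is a Laplace mechanism with sensitivity $2\log n$.

Each record enters one release, whose feature map depends only on earlier outputs. The whole transcript therefore has the privacy of one release. When $\theta=1/2$, no feature map depends on a pilot. All releases can then be made in advance, and the rest of Algorithm 1 is post-processing. ∎

### A.2 Convergence of the flow

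**Lemma 2 (Accuracy of a release).** *Fix a batch and at most $n^C$ queries with $\|a\|\le\alpha$. With probability at least $1-n^{-3}$, every answer of Algorithm 2 is within $C\alpha\sigma\log^{7/2}n$ of $m^{-1}\sum_iF(X_i)$.*

*Proof of Theorem 4.2.* **The truth is feasible.** Condition on the current pilot, which is independent of the new batch. With $h=h(s)$ and $\tau=h/s$, the definition of $h(s)$ gives
$$h^{-d-2}\tau/n\le h^{2\beta-2},\qquad h^{-d-1}\tau/n\le h^{2\beta-1},\qquad\sigma h^{-d-1}\tau^\theta\le h^{\beta-1}.$$
Lemma 1 and Bernstein's inequality bound the sampling error by $Ch^{\beta-1}\log^2n$. Lemmas 1 and 2 bound the privacy error by $Ch^{\beta-1}\log^{9/2}n$. The bias is at most $Ch^{\beta-1}$.

The queries of step 2 equal $\langle\partial_i\eta_{h_0}(x-\cdot),B_y\rangle$. They obey the same bounds with $h=h_0$ and $\tau=1$. By a union bound, with probability at least $1-n^{-2}$, the density $p$ satisfies every constraint with half the stated tolerance. We work on this event.

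**Derivatives.** Every $\hat p_j$ satisfies the constraints of step 2. Hence $|\nabla(\hat p_j-p)|\le\Lambda h_0^{\beta-1}$ on the $(L+1)$-neighborhood of $\mathcal Q$.

Let $x$ lie in the $L$-neighborhood. The Taylor polynomial of $\partial_i(\hat p_j-p)$ at $x$, of degree $\lceil\beta\rceil-2$, is then bounded by $\Lambda h_0^{\beta-1}$ on $B(x,h_0)$. Equivalence of norms on polynomials gives $\|\nabla^2(\hat p_j-p)(x)\|\le\Lambda h_0^{\beta-2}$.

**Contraction.** Let $q=\hat p_{j-1}$ and $x\in\mathcal Z_s(q)$. Since $\Lambda h_0^{\beta-1}\le h_0$, we have $s\asymp|\nabla p(x)|\vee h_0$. By (3), $h(s)\asymp h(|\nabla p(x)|)$.

The constraints of round $j$ give $E_q(x;\hat p_j-p)\le\Lambda h(s)^{\beta-1}$. Both the $q$-path and the $p$-path stay in $B(x,L)$, where the Hessian bound holds. Replacing the first path by the second and applying (1) yields
$$\Delta_{p,\hat p_j}(x)\le\Lambda h(|\nabla p(x)|)^{\beta-1}+\Lambda h_0^{\beta-2}\,\Delta_{p,\hat p_{j-1}}(x).$$
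Initially $\Delta_{p,\hat p_0}\le\Lambda h_0^{\beta-1}$, by (1). Since $J(\beta-2)\ge1$, this initial error contributes at most $\Lambda h_0^\beta$ after $J$ rounds. By (3), $h_0^\beta\le Ch(s)^{\beta-1}$ for all $s\le L$.

Finally, passing from the nets to all $x$ and $t$ costs $O(1/n)$, which is negligible. ∎

### A.3 From flows to clusters

We use the following standard consequences of hyperbolicity and the stable manifold theorem with parameters (Irwin, 1970; Palis and de Melo, 1982, Chapter 2). They hold uniformly over $p\in\mathcal P_{2\rho}$ when $\rho$ is small.

**(F1)** The set $\Omega$ is forward invariant, and every path in it converges to a critical point. The critical points in $\Omega$ are small perturbations of those of $p_0$, and the speed is comparable to the distance from them. A path that stays within a small fixed distance of a critical point during $[-t,t]$ has speed at most $Ce^{-ct}$ at time $0$.

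**(F2)** Stable manifolds are $C^1$, and their tangent vectors decay under the linearized flow. The same holds for unstable manifolds in reverse time. Along a segment $p_\lambda=p+\lambda g$, stable manifolds have local $C^1$ parametrizations $x(\xi,\lambda)$ for which $\partial_\lambda[\phi^{p_\lambda}_tx(\xi,\lambda)]$ is bounded in $t\ge0$.

**(F3)** Consider a saddle with one unstable direction, and let $\iota>0$. For a small enough cylinder $U$ around it and small enough $\rho$, the points whose paths stay in $U$ form a graph of slope at most $\iota$ over the stable eigenspace of $p_0$. Points near the saddle and off this graph follow the unstable branch on their own side. They converge to the mode at which that branch ends.

In (F3), transversality forces each branch to end at a mode, and this persists under perturbation.

Write $x_k=\phi^p_kx$ and $A_k=D\phi^p_1(x_k)$. For sequences in $\mathbb R^d$, put $(\mathcal L_xw)_k=w_{k+1}-A_kw_k$. The next lemma is a form of the infinitesimal stability of Robbin (1971).

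**Lemma 3 (Linearized equation).** *There are $C$ and $\gamma<1$ such that the following hold for small $\rho$, all $p\in\mathcal P_{2\rho}$ and all $x\in\Omega$.*

*(a) Every bounded sequence with $\nu_k=A_k^\top\nu_{k+1}$ satisfies $|\nu_k|\le C\gamma^k|\nu_0|$.*

*(b) For every bounded $f$, the equation $\mathcal L_xw=f$ has a solution with $\|w\|_\infty\le C\|f\|_\infty$.*

Let $S$ be the part in $\Omega$ of the stable manifold of a pass. For $x\in S$ with unit normal $\nu(0)$, put $\nu(t)=D\phi_t^p(x)^{-\top}\nu(0)$. This vector is normal to $S$ and solves $\dot\nu=-\nabla^2p\,\nu$. The velocity $v=\nabla p(\phi^p_tx)$ is tangent to $S$ and solves $\dot v=\nabla^2p\,v$.

Choose $U$ and $\rho$ as in (F3), so small that the Hessian on $U$ is within $\iota$ of that of $p_0$ at the pass. Once the path stays in $U$,
$$\frac d{dt}\log|\nu|=-\alpha^u+O(\iota),\qquad-\alpha^s_{\max}-C\iota\le\frac d{dt}\log|v|\le-\alpha^s_{\min}+C\iota.\tag{4}$$
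Let $k_0(x)$ be the least integer $k\ge0$ such that the path stays in $U$ from time $k$ on. Put $\varrho(x)=\min_{k\le k_0}|\nabla p(x_k)|$.

**Lemma 4 (Slow paths occupy little area).** *For $0<r<L$, the set $\{x\in S:r<\varrho(x)\le2r\}$ has area at most $Cr\log^C(2L/r)$.*

*Proof of Proposition 4.3.* Put $g=q-p$ and $p_\lambda=p+\lambda g\in\mathcal P_{2\rho}$ for $0\le\lambda\le1$. Let $\bar\Delta$ be the supremum in the statement.

**Points that change cluster.** Fix $x\in\Omega$. Let $O_j$ be the set of $\lambda$ for which the $p_\lambda$-path of $x$ ends either at mode $j$, or at a saddle with one unstable direction whose branches both end at mode $j$. These sets are disjoint, and by (F3) they are open.

If $x$ lies in different basins under $p$ and $q$, the sets $O_j$ cannot cover $[0,1]$. So for some $\lambda$, the point $x$ lies on the stable manifold of a pass, or on a stable manifold of dimension at most $d-2$. Manifolds of the second kind sweep out a null set, by (F2). The area formula gives
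$$\ell(\mathcal C_p,\mathcal C_q)\le\sum_{\text{passes}}\int_0^1\int_{S_\lambda}|N_\lambda(x)|\,d\mathrm{Area}(x)\,d\lambda,\tag{5}$$
where $N_\lambda$ is the normal velocity of $S_\lambda$.

**The normal velocity.** The function $w(t)=\partial_\lambda[\phi^{p_\lambda}_tx(\xi,\lambda)]$ is bounded and solves $\dot w=\nabla^2p_\lambda w+\nabla g$. Hence $\frac d{dt}\langle\nu,w\rangle=\langle\nu,\nabla g\rangle$. Since $\nu(t)\to0$ by (4), we obtain the Melnikov formula
$$N_\lambda(x)=\langle\nu(0),w(0)\rangle=-\int_0^\infty\langle\nu(t),\nabla g(\phi^{p_\lambda}_tx)\rangle\,dt.\tag{6}$$

By (1), $E_p(\cdot\,;g)\le C\Delta_{p,q}$ and $\Delta_{p,p_\lambda}\le e^LE_p(\cdot\,;g)$. Therefore
$$E_{p_\lambda}(\cdot\,;g)\le E_p(\cdot\,;g)+2L\Delta_{p,p_\lambda}\le C\Delta_{p,q}\le C\bar\Delta\,|\nabla p_\lambda|^{-\kappa}.$$
Integrating (6) by parts on each interval $[k,k+1]$ gives
$$|N_\lambda(x)|\le C\bar\Delta\sum_{k\ge0}|\nu(k)|\,|\nabla p_\lambda(x_k)|^{-\kappa}.$$

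For $k\le k_0$, Lemma 3(a) bounds the $k$th term by $C\gamma^k\varrho(x)^{-\kappa}$. Since $\kappa\alpha^s_{\max}<\alpha^u$, (4) with small $\iota$ shows that the terms decay geometrically after $k_0$. Thus $|N_\lambda|\le C\bar\Delta\varrho^{-\kappa}$.

Summing Lemma 4 over $r=2^{-j}L$ gives $\int_{S_\lambda}\varrho^{-\kappa}\le C$, because $\kappa<1$. Now apply (5). ∎

*Proof of Theorem 4.4.* By (3), we may assume $\kappa\le\kappa_*<1$. On the event of Theorem 4.2, we have $\hat p\in\mathcal P_{2\rho}$ and $|\nabla\hat p|\le2(|\nabla p|\vee h_0)$ on $\Omega$. Proposition 4.3 then bounds the loss by
$$\Lambda\sup_{h_0\le s\le L}s^\kappa h(s)^{\beta-1}.$$
A maximum of power functions attains its supremum at an endpoint, which gives the stated bound. The complementary event contributes $O(n^{-2})$. ∎

### A.4 Minimax lower bound

*Proof of Theorem 4.5.* **Step 1: testing bounds.** Let $p^+-p^-=2g$, where both densities are at least $\lambda_0/4$ on the support of $g$. Let $M^\pm$ be the corresponding laws of the output.

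We first describe a private channel. Suppose that $Q(E|y)\le e^\varepsilon Q(E|y')+\delta$ for all $E,y,y'$, and put $\mu=Q(\cdot|0)$. Take a jointly measurable density of the $\mu$-absolutely continuous part of $Q(\cdot|y)$. Clip it to $[e^{-\varepsilon},e^\varepsilon]$ and call the result $1+f(\cdot,y)$. Then $|f|\le2\varepsilon$, and the signed measure $Q(\cdot|y)-(1+f(\cdot,y))\mu$ has variation norm at most $2\delta$. Since $\int g=0$,
$$\mathrm{TV}(Qp^+,Qp^-)\le\int|\langle f(w,\cdot),g\rangle|\,\mu(dw)+2\delta\|g\|_1.\tag{7}$$
If $\delta=0$, no clipping occurs. Bounding KL by $\chi^2$ then gives
$$\mathrm{KL}(Qp^+,Qp^-)\le C\int\langle f(w,\cdot),g\rangle^2\,\mu(dw).\tag{8}$$

In all four models,
$$\mathrm{TV}(M^+,M^-)\le C\min\{\sqrt n\,\|g\|_2,\ \|g\|_1/\sigma\}.\tag{9}$$
The first bound is Pinsker's inequality for the raw data. In the local models, the second follows from (8), the chain rule and Pinsker's inequality, as in Duchi et al. (2018).

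In the central and additive models, change the law of one record at a time. As a function of that record, the probability of any output event oscillates by at most $e^\varepsilon-1+\delta\le3\varepsilon$. Each of the $n$ changes therefore costs at most $C\varepsilon\|g\|_1$.

**Step 2: tubes that move a boundary.** Take a noncritical point on the stable manifold of a pass of $p_0$, in the interior of $\Omega$. Flow a small piece of the level set through this point. This gives a smooth chart $\Psi(t,z,u)$, with $t\in[0,3]$, $z\in\mathbb R^{d-2}$ and $u\in\mathbb R$, in which $\nabla p_0=\partial_t$.

Choose the chart so that $\{u>0\}$ and $\{u<0\}$ lie in the two basins. Shrink the piece until $\min_{t=3}p_0>\max_{t\le2}p_0$.

Choose three smooth functions:

- $\chi\ge0$ is nonzero and supported in $(1,2)$.
- $\omega\ge0$ is supported in the unit ball and equals $1$ on the ball of radius $1/2$.
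- $\zeta$ is odd and supported in $[-1,1]$, with $\zeta(u)=u$ for $|u|\le1/2$.

Put $h=h_1$. Take $3h$-separated points $z_1,\dots,z_N$ well inside the chart, with $N\asymp h^{2-d}$. If $d=2$, omit $z$ and $\omega$ and take $N=1$. For a small constant $c_1$, define
$$g_j(\Psi(t,z,u))=c_1h^\beta\,\frac{\chi(t)\,\omega((z-z_j)/h)\,\zeta(u/h)}{|\det D\Psi|},\qquad p_\vartheta=p_0+\sum_j\vartheta_jg_j,$$
for $\vartheta\in\{\pm1\}^N$. The $g_j$ have disjoint supports and integrate to zero. Moreover,
$$\|g_j\|_1\le Cc_1h^{\beta+d-1},\qquad\|g_j\|_2^2\le Cc_1^2h^{2\beta+d-1}.$$
The total perturbation has $\|\cdot\|_\beta$-norm $O(c_1)$ and $C^2$-norm $o(1)$. Hence $p_\vartheta\in\mathcal P_\rho$.

Start a $p_\vartheta$-path in
$$R_j=\Psi\big(\{0\le t\le1,\ |z-z_j|\le h/4,\ |u|\le c_2h^{\beta-1}\}\big).$$
Until $t=3$, the coordinates $z$ and $u$ move by $O(h^{\beta-1})=o(h)$. Along the path we thus have $g_j=c_1h^{\beta-1}u\chi(t)/|\det D\Psi|$, and
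$$\dot u=\vartheta_jc_1h^{\beta-1}\big(\chi(t)|\nabla u|^2/|\det D\Psi|+O(h^{\beta-1})\big).$$
For small $c_2$, the sign of $u$ at $t=3$ is $\vartheta_j$. After that $p_0$ increases along the path, so the path never meets the perturbations again. The cluster of $R_j$ is therefore determined by $\vartheta_j$.

Fixed balls around the modes keep their labels, so any other matching of labels costs a constant. Since $\operatorname{Leb}(R_j)\asymp h^{\beta-1}/N$,
$$\ell(\mathcal C_{p_\vartheta},\mathcal C_{p_{\vartheta'}})\ge c\,h^{\beta-1}N^{-1}\,\#\{j:\vartheta_j\ne\vartheta'_j\}.\tag{10}$$

**Step 3: hiding the tubes.** Let $Ax=rOx+y$ be a random similarity. Here $(r,O,y)$ is uniform on a small fixed product neighborhood of $(1,I,0)$ in $\mathbb R_+\times SO(d)\times\mathbb R^d$. Write $g^A=r^{-d}g\circ A^{-1}$.

If the neighborhood is small enough, every $p^A_\vartheta$ lies in $\mathcal P_\rho$ and every $AR_j$ lies in $\Omega$. Similarities carry gradient paths to gradient paths, so (10) also holds for the family $p^A_\vartheta$.

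**Lemma 5 (A fixed function misses a random tube).** *For every measurable $f$ with $|f|\le1$ and every $j$,*
$$\mathbb E_A\langle f,g_j^A\rangle^2\le Cc_1^2h^{2\beta+2d-1}.$$

This improves on the trivial bound $\|g_j\|_1^2$ by a factor of $h$.

Apply Assouad's lemma for each $A$, and average over $A$. We get $\mathfrak R_n\ge ch^{\beta-1}$, provided that $\mathbb E_A\mathrm{TV}(M^+,M^-)\le1/2$ for every pair of neighboring vertices. If $h=n^{-1/(2\beta+d-1)}$, or if $\theta=1$, this follows from (9) for small $c_1$. Otherwise $\theta=1/2$ and $h^{\beta+d-1/2}=\sigma$, which leaves two cases.

*Non-interactive local model.* The channels do not depend on $A$. By (8) and Lemma 5,
$$\mathbb E_A\mathrm{KL}(M^+,M^-)\le Cc_1^2n\varepsilon^2h^{2\beta+2d-1}=Cc_1^2.$$

*Additive model.* Let $Q_i$ be the channel $y\mapsto b_i(y)+Z$. It differs from the full release by a translation, so it is $(\varepsilon,\delta)$-DP. It does not depend on $A$. When the law of record $i$ is changed, the other records only add an independent summand, which cannot increase total variation. By (7), Cauchy–Schwarz and Lemma 5,
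$$\mathbb E_A\mathrm{TV}(M^+,M^-)\le\sum_i\mathbb E_A\mathrm{TV}(Q_ip^+,Q_ip^-)\le Cc_1n\varepsilon h^{\beta+d-1/2}+2n\delta\|g_j\|_1\le Cc_1+o(1).$$

In both cases a small $c_1$ suffices. Hence $\mathfrak R_n\ge ch_1^{\beta-1}$.

**Step 4: moving a pass.** Take a pass with $\alpha^u/\alpha^s_{\min}<\kappa$. Center orthonormal coordinates $(z,u)\in\mathbb R^{d-1}\times\mathbb R$ there, with $u$ along the unstable direction. Put $h=h_0$ and
$$g=c_1h^\beta\omega(z/h)\zeta(u/h),\qquad p_\lambda=p_0+\lambda g\quad(|\lambda|\le1),$$
with $\omega$ now a cutoff on $\mathbb R^{d-1}$. These densities lie in $\mathcal P_\rho$. By (9), the output laws at $\lambda=\pm1$ are within $Cc_1\le1/2$ in total variation.

The local stable manifold of $p_\lambda$ is a graph $u=\Gamma_\lambda(z)$ of slope at most $\iota$. It passes through a critical point within $O(h^{\beta-1})$ of the origin, so $|\Gamma_\lambda|\le2\iota h$ for $|z|\le h$. On the graph,
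$$\langle(-\nabla\Gamma_\lambda,1),\nabla g\rangle=c_1h^{\beta-1}\big(\omega(z/h)+O(\iota^2)\mathbf 1\{h/2\le|z|\le h\}\big).$$

Follow a path on the graph, and let $t_1$ be the first time that $|z|\le h$. By (4) and (F1),
$$t_1\le\frac{\log(C/h)}{\alpha^s_{\min}-C\iota},$$
and $|z|\le h/2$ from time $t_1+C$ on, with $C$ independent of $\iota$. Hence, for small $\iota$, the integral in (6) with the upward normal is at least $ch^{\beta-1}|\nu(t_1)|$. Using (4) again, $|\nu(t_1)|\ge ch^\kappa$.

It follows that $\partial_\lambda\Gamma_\lambda\le-ch^{\beta-1+\kappa}$ on a fixed ball of values of $z$. By (F3), the points between the graphs of $\Gamma_{-1}$ and $\Gamma_1$ change cluster. Le Cam's two-point lemma gives $\mathfrak R_n\ge ch_0^{\beta-1+\kappa}$. ∎

### A.5 Proofs of auxiliary lemmas

*Proof of Lemma 1.* Write $v=\nabla q$ and $\phi_t=\phi^q_t$.

**Occupation times.** During $[-1,1]$, a path with initial speed $s'>0$ spends time at most $Cr/s'$ in any ball of radius $r$. To see this, split $[-1,1]$ into boundedly many intervals on which the velocity varies by at most half its norm. On each interval, the projection of the path on a fixed direction increases at rate at least $cs'$.

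For $x\in\mathcal Z_s(q)$, either $|v(x)|\ge s$, or $s=h_0$ and $\tau=1$. Consequently, every function $R$ with
$$|R(z)|\le Ch^{-d-1}\int_0^1\mathbf 1\{|\phi_ux-z|\le2h\}\,du\tag{11}$$
satisfies $\|R\|_\infty\le Ch^{-d-1}\tau$ and $\|R\|_1\le C/h$. Hence $\|R\|_2^2\le Ch^{-d-2}\tau$.

This applies to $F$. It also applies to $T=\int_0^tT_u\,du$, where $T_u(z)=\partial_i\eta_h(\phi_ux-z)$. Since $F(y)=\langle T,B_y\rangle$ and $\|B_y\|_2=Ch^{-d/2}$, the isotropic bound follows.

**Bumps have a spread-out spectrum.** We claim that if $f$ is supported in $B(y,h)$ with $y\in\mathcal Y$, then
$$\|W^{-1}f\|_2^2\le C\tau\log(e/\tau)\|f\|_2^2.\tag{12}$$
This is trivial unless $\tau$ is small. In that case $|v(y)|\ge e^{-L}s-2Lh\ge cs$.

For $|t|\le1$, the product $\langle V_tf,f\rangle$ vanishes unless $|\phi_ty-y|\le(1+e^L)h$. By the occupation bound,
$$\int_{-1}^1|\langle V_tf,f\rangle|\,dt\le C\tau\|f\|_2^2.$$
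Let $\mu_f$ be the spectral measure of $f$, so that $\langle V_tf,f\rangle=\int e^{\mathrm it\xi}\,d\mu_f(\xi)$. The Fejér kernel $\int_{-1}^1(1-|t|)e^{\mathrm it\xi}\,dt$ is nonnegative, and it exceeds $1/2$ for $|\xi|\le1$. Integrating its translates against $\mu_f$ gives $\mu_f([j-1,j+1])\le C\tau\|f\|_2^2$ for every integer $j$. Therefore
$$\|W^{-1}f\|_2^2=\int\frac{d\mu_f(\xi)}{\sqrt{1+\xi^2}}\le\sum_{|j|\le1/\tau}\frac{C\tau\|f\|_2^2}{1+|j|}+\tau\|f\|_2^2,$$
which proves (12).

**Tubes are nearly invariant.** On $C_c^1$ we have $\mathrm iG=v\cdot\nabla+\frac12\operatorname{div}v$. Also $\partial_uT_u=-v(\phi_ux)\cdot\nabla T_u$. Hence
$$\mathrm iGT=T_0-T_t+R,\qquad R=\int_0^t\big(v-v(\phi_ux)\big)\cdot\nabla T_u\,du+\tfrac12(\operatorname{div}v)\,T.$$
Since $v$ is Lipschitz, $R$ satisfies (11). The bumps $T_0$ and $T_t$ have squared norm $Ch^{-d-2}$, and (12) applies to them. As $\|W^{-1}\|\le1$,
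$$\|WT\|_2^2=\|W^{-1}T\|_2^2+\|W^{-1}GT\|_2^2\le Ch^{-d-2}\tau\log(e/\tau).$$
By (12), $\|W^{-1}B_y\|_2^2\le Ch^{-d}\tau\log(e/\tau)$ for $y\in\mathcal Y$.

Finally, $F$ vanishes outside $\mathcal Y$, so
$$F(y)=\langle WT,\mathbf 1_{\mathcal Y}(y)W^{-1}B_y\rangle.$$
Multiplying the two norm bounds completes the proof. ∎

*Proof of Lemma 2.* In the central release, each error is Gaussian with standard deviation at most $C\alpha\sigma\log^{3/2}n$. A union bound suffices.

In the local release, $\mathbb E[\langle Z_i,b(X_i)\rangle\langle Z_i,a\rangle]=F(X_i)$ for fixed $X_i$. Clipping changes this mean by at most $C\alpha e^{-(\log n)^2/4}$. For $r\ge2$, each summand has $L^r$ norm at most $Cr^{3/2}\alpha\log n/\varepsilon$. By the Marcinkiewicz–Zygmund inequality, the centered average has $L^r$ norm at most $Cr^2\alpha\log n/(\varepsilon\sqrt m)$. Take $r=C\log n$, and apply Markov's inequality and a union bound. ∎

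*Proof of Lemma 3.* For a bounded sequence $\nu$, put $e_k=\nu_k-A_k^\top\nu_{k+1}$. We first show that, for small $\rho$,
$$\|\nu\|_\infty\le C(|\nu_0|+\|e\|_\infty).\tag{13}$$
Suppose not. Then there are examples with $\rho\to0$, $\|\nu\|_\infty=1$ and $|\nu_0|+\|e\|_\infty\to0$. In each, choose an index with $|\nu_k|\ge1/2$. These indices tend to infinity, because $\|A_k^{-1}\|\le e^L$.

Shift the chosen index to zero and pass to a subsequence. The limit is a complete path of $p_0$ in $\Omega$, together with a nonzero bounded solution of $\nu_k=A_k^\top\nu_{k+1}$ on $\mathbb Z$.

For every solution of $w_{k+1}=A_kw_k$, the product $\langle\nu_k,w_k\rangle$ is constant. By (F2), $\nu_0$ is therefore orthogonal to both the stable and the unstable manifold containing the path. This contradicts transversality, and (13) follows.

Apply (13) to the sequence $(\gamma^{|j-k|}\nu_j)_j$. The weights add an error of at most $(\gamma^{-1}-1)e^L$ times its supremum norm. This error is absorbed when $\gamma$ is close to $1$. We obtain
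$$|\nu_k|\le C\Big(\gamma^k|\nu_0|+\sum_j\gamma^{|j-k|}|e_j|\Big),$$
which gives (a).

For $\nu$ supported in $\{1,\dots,N\}$, summing over $k$ gives $\|\nu\|_1\le C\|e\|_1$. Moreover,
$$\sum_{k<N}\langle\nu_{k+1},(\mathcal L_xw)_k\rangle=\sum_{k\le N}\langle e_k,w_k\rangle.$$
By finite-dimensional duality, the first $N$ equations of $\mathcal L_xw=f$ have a solution with $\|w\|_\infty\le C\|f\|_\infty$. A diagonal limit as $N\to\infty$ gives (b). ∎

*Proof of Lemma 4.* The points with $k_0=0$ lie on a Lipschitz graph within $Cr$ of the pass. They have area at most $Cr^{d-1}\le Cr$. For the remaining points we count itineraries and bound the area of each, in the spirit of Yomdin (1987).

**Counting itineraries.** Fix a small constant $r_0$ and a finite partition of $\Omega$ into cells of diameter at most $r_0$. Code $x_k$ by the critical point within distance $r_0$ of it, if there is one, and by its cell otherwise.

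Each step coded by a cell raises $p$ by at least $cr_0^2$, so there are boundedly many such steps. Consecutive steps coded by critical points have the same code. Since $\varrho>r$, (F1) bounds each such run before $k_0$ by $C\log(2L/r)$. By (4), the code is constant after $k_0+C$.

Thus the code changes boundedly often, at times at most $C\log(2L/r)$. There are at most $C\log^C(2L/r)$ itineraries. It suffices to show that the set $S'$ of points with a given itinerary has area at most $Cr$.

**Coordinates on an itinerary.** Fix $\bar x\in S'$. For any $x\in S$, the bounded solutions of $\mathcal L_xw=0$ are exactly those with $w_0\in T_xS$. Indeed, tangent solutions decay, and for a bounded solution the constant $\langle\nu(k),w_k\rangle$ tends to zero. So the bounded solutions at $\bar x$ form a space $\mathcal V$ of dimension $d-1$.

Among all scalar coordinates of a sequence, choose $d-1$ whose determinant on $\mathcal V$ has maximal absolute value. Call the resulting map $P$. By Cramer's rule, $\|w\|_\infty\le C_d|Pw|$ on $\mathcal V$.

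By Lemma 3(b), every bounded $w$ is within $C\|\mathcal L_{\bar x}w\|_\infty$ of $\mathcal V$. Hence there is a constant $c_3>0$ such that
$$\|\mathcal L_{\bar x}w\|_\infty\le c_3\|w\|_\infty\quad\Longrightarrow\quad\|w\|_\infty\le2C_d|Pw|.\tag{14}$$

Paths with the same itinerary stay within $2r_0$ of each other at integer times. The maps $D\phi^p_1$, $p\in\mathcal H$, are uniformly equicontinuous. For small $r_0$, the hypothesis of (14) therefore holds for two kinds of sequences:

- $w_k=x_k-y_k$, with $x,y\in S'$;
- $w_k=D\phi^p_k(x)\xi$, with $x\in S'$ and $\xi\in T_xS$.

Consequently, the bounded $C^1$ map $\Pi(x)=P((x_k)_k)\in\mathbb R^{d-1}$ is injective on $S'$. It also satisfies
$$|D\Pi(x)\xi|\ge c\sup_k|D\phi^p_k(x)\xi|\ge c|\xi|\qquad(x\in S',\ \xi\in T_xS).\tag{15}$$

**One direction is stretched by $1/r$.** For $x\in S'$, choose $k\le k_0$ with $|\nabla p(x_k)|\le2r$. Put $u_j=\mathbf 1\{j\ge k\}\nabla p(x_j)$. Since $A_j\nabla p(x_j)=\nabla p(x_{j+1})$, we have $\|\mathcal L_xu\|_\infty\le2r$ and $|u_0|\le2r$. The path meets $\partial U$ during $[k_0-1,k_0]$, so $|u_{k_0}|\ge c$.

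Lemma 3(b) now gives a bounded solution of $\mathcal L_xw=0$ with $|w_0|\le Cr$ and $\|w\|_\infty\ge c-Cr$. Its initial vector is tangent to $S$. For small $r$, (15) shows that one singular value of $D\Pi(x)$ is at least $c/r$ and that the others are at least $c$. The Jacobian of $\Pi$ on $S'$ is thus at least $c/r$. When $r$ is bounded below, this follows from (15) alone.

The area formula gives $\mathrm{Area}(S')\le Cr\operatorname{Leb}(\Pi(S'))\le Cr$. ∎

*Proof of Lemma 5.* Write $g=g_j$. We may assume that $f$ vanishes outside a fixed ball, so that $\|f\|_2\le C$. Since $\langle f,g^A\rangle=\int f(rOx+y)g(x)\,dx$, Plancherel's identity in $y$ gives
$$\mathbb E_A\langle f,g^A\rangle^2\le C\int|\hat f(\xi)|^2\,\mathbb E_{r,O}|\hat g(rO^\top\xi)|^2\,d\xi.$$

Put $R=|\xi|$. The random vector $rO^\top\xi$ lies in the ball of radius $2R$ and has density at most $CR^{-d}$. Therefore
$$\mathbb E_{r,O}|\hat g(rO^\top\xi)|^2\le CR^{-d}\int e^{-|\xi'|^2/(4R^2)}|\hat g(\xi')|^2\,d\xi'=C'\iint e^{-R^2|x-x'|^2}g(x)g(x')\,dx'\,dx.$$

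Evaluate the inner integral in the chart $\Psi$. Since $\zeta$ is odd, we may subtract from the Gaussian its value at $u=0$. The derivative of the Gaussian in $u$ is bounded by
$$CR\,e^{-R^2|x-\Psi(t,z,u)|^2/2}.$$
Because $t\mapsto\Psi(t,z,u)$ is bi-Lipschitz, the integral of this bound over $t$ is at most $C$, uniformly in $R$, $x$, $z$ and $u$.

We have $|u|\le h$, and $(z,u)$ ranges over a set of measure $Ch^{d-1}$. The inner integral is thus at most $Cc_1h^{\beta+d}$ in absolute value. Multiplying by $\|g\|_1\le Cc_1h^{\beta+d-1}$ gives the bound $Cc_1^2h^{2\beta+2d-1}$, uniformly in $\xi$. ∎
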